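\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}_*}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\Sbeta}{\mathcal{S}_\beta}
\newcommand{\Sphi}{\mathcal{S}_\phi}
\newcommand{\Ssd}{\mathcal{S}_\phi^{\rm SD}}
\newcommand{\Sadd}{\mathcal{S}_\phi^{\rm ADD}}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\tmax}{\theta_{\max}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}

\title{Sharp Global Rates for a Reduced-Space Algorithm\\ for $\ell_1$-Regularized Convex Functions}
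\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Curtis, and Robinson proved that their reduced-space algorithm FaRSA converges on strongly convex $\ell_1$-regularized problems, but gave no rate. We remove strong convexity and determine how the iteration count depends on the tolerance $\epsilon$. We show that: $(i)$ convexity alone gives termination within $O(1/\epsilon)$ iterations; $(ii)$ under quadratic growth, every run converges R-linearly to a solution, even when solutions are degenerate and not unique; $(iii)$ under the same condition, $O(n^2\log(1/\epsilon))$ iterations suffice in dimension $n$, uniformly over the problem class, if the full reduced space is used; and $(iv)$ as soon as smaller subspaces are allowed, the exponent in $(i)$ is optimal, even for strongly convex functions of $O(\log(1/\epsilon))$ variables and exact Newton steps. We also give a variant with dimension-free bounds that, like FaRSA, needs no proximal gradient safeguard.
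\end{abstract}

\noindent\textbf{Key words.} convex optimization, sparse optimization, active-set methods, worst-case complexity, linear convergence, quadratic growth

\smallskip
\noindent\textbf{AMS subject classifications.} 90C25, 90C30, 90C60, 65K05

\section{Introduction}

This paper establishes upper and lower bounds on the number of iterations that a reduced-space method needs for the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x):=f(x)+\lambda\norm{x}_1,
\end{equation}
where $f:\R^n\to\R$ is convex and differentiable and $\lambda>0$. The method is FaRSA, due to Chen, Curtis, and Robinson~\cite{CCR17}. Each of its iterations either frees some zero variables or takes a projected Newton-type step in a subspace of the nonzero variables.

The main theorems of~\cite{CCR17} assume that $\nabla^2f$ is bounded and uniformly positive definite. They state that FaRSA terminates for every tolerance $\epsilon>0$, and that its iterates converge to the unique solution when $\epsilon=0$. No rate is stated, although a bound of $O(n\epsilon^{-2})$ iterations can be read from the proofs. The assumption excludes LASSO and logistic regression problems with more features than samples.

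\subsection{Literature review and key contributions}

A local superlinear rate for FaRSA, with a stricter subproblem condition, was proved in~\cite{CCR18}. The closest global result is that of Curtis, Dai, and Robinson~\cite{CDR22} for a descendant of FaRSA that handles group regularizers. For convex $f$ and uniformly positive definite model matrices, they bound the iteration count by $O(\epsilon^{-(2+p)})$, where $p>0$ is a parameter of their method. Recent work on related Newton-type methods gives global convergence and fast \emph{local} rates under weak conditions; see Wu and Xie~\cite{WX25}, Lee and Wright~\cite{LW26}, and Nghia, Vo, and Vu~\cite{NVV26}.

Global linear rates are known for active-set methods that contain a first-order safeguard. OBA compares each step with an ISTA step~\cite{KNOW16}, and the methods for quadratics in~\cite{DS05,SNB15} interleave projected or proximal gradient steps. Two-metric methods~\cite{Ber82,WX25} instead give variables near zero a separate first-order treatment. FaRSA does none of this. When its line search sets a variable to zero, it accepts any point that does not increase $F$. Its other steps reduce $F$ by a multiple of the squared proximal residual, which can be far smaller than the optimality gap. For these reasons the usual error bound arguments~\cite{DL18,TY09} do not give a linear rate. We show that this obstacle is real and identify when it can be overcome. Our contributions are the following.
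\begin{itemize}
\item[(i)] For convex $f$, we prove that FaRSA terminates within $O(n/\epsilon)$ iterations (Theorem~\ref{thm:convex}). This lowers the exponents $2$ and $2+p$ above to $1$.
\item[(ii)] Under quadratic growth, we prove that the whole sequence of iterates converges R-linearly (Theorem~\ref{thm:linear}). Neither uniqueness nor strict complementarity is assumed.
\item[(iii)] If, in addition, each subspace captures a fixed fraction of the reduced gradient, we prove a nonasymptotic bound of $O(n^2\log(1/\epsilon))$ iterations (Theorem~\ref{thm:uniform}). This covers the subspaces used in the experiments of~\cite{CCR17}.
\item[(iv)] For every other setting of the subspace parameter of FaRSA and every $p<1$, we construct runs of length at least $\epsilon^{-p}$ under the hypotheses of~\cite{CCR17} (Theorem~\ref{thm:lower}). Thus the exponent in (i) is optimal, and the extra condition in (iii) cannot be dropped.
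\item[(v)] We remove the factors $n$ and $n^2$ by two small changes to the algorithm (Theorem~\ref{thm:variant}).
\end{itemize}
Results (i)--(iv) apply to the algorithm of~\cite{CCR17} without modification.

\subsection{Notation}

We write $[v]_i$ and $[v]_\I$ for an entry and a subvector of $v$, and $\supp v$ for the set of indices of its nonzero entries. The function $\sgn$ acts entrywise, with $\sgn0=0$, and $\norm{\cdot}$ is the Euclidean norm. The solution set of~\eqref{prob} is $\X$, the distance from $x$ to $\X$ is $\dist(x)$, and $\Delta(x):=F(x)-\min F$. A subscript $k$ on a function means evaluation at the iterate $x_k$, and $s_k:=x_{k+1}-x_k$.

\section{Algorithm FaRSA}\label{sec:alg}

We recall the optimality measures of~\cite{CCR17} and add a symbol $\psi$ for the reduced gradient. If $[x]_i=0$, let $[\psi(x)]_i:=[\phi(x)]_i:=0$ and
\[
[\beta(x)]_i:=\sgn([\nabla f(x)]_i)\max\{|[\nabla f(x)]_i|-\lambda,\,0\}.
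\]
If $[x]_i\neq0$, let $[\beta(x)]_i:=0$, $[\psi(x)]_i:=[\nabla f(x)+\lambda\sgn x]_i$, and
\[
[\phi(x)]_i:=\begin{cases}
\min\{[\psi(x)]_i,\max\{[x]_i,[\psi(x)]_i-2\lambda\}\}&\text{if $[x]_i>0$ and $[\psi(x)]_i>0$,}\\
\max\{[\psi(x)]_i,\min\{[x]_i,[\psi(x)]_i+2\lambda\}\}&\text{if $[x]_i<0$ and $[\psi(x)]_i<0$,}\\
[\psi(x)]_i&\text{otherwise.}
\end{cases}
\]
Then $\supp\phi(x)=\supp\psi(x)$ and $|[\phi(x)]_i|\le|[\psi(x)]_i|$ for all $i$. We use the two orthogonal sums
\[
r(x):=\beta(x)+\phi(x)\qquad\text{and}\qquad\zeta(x):=\beta(x)+\psi(x).
\]
By inspection, $\zeta(x)\in\partial F(x)$. By~\cite[Lemma A.1]{CCR17}, the point $x-r(x)$ results from an ISTA step of unit length from $x$. With $h:=\lambda\norm{\cdot}_1$, this means that
\begin{equation}\label{prox}
r(x)-\nabla f(x)\in\partial h(x-r(x)).
\end{equation}

FaRSA is restated as Algorithm~\ref{alg:main}. In~\cite{CCR17}, the matrix $H_k$ is $[\nabla^2f(x_k)]_{\I_k,\I_k}$. As in~\cite{CDR22}, we also allow other matrices, such as a shifted Hessian.

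\begin{algorithm}[ht]
\caption{FaRSA~\cite{CCR17}.}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Given:} $x_0\in\R^n$, $\eta_\phi,\eta_\beta\in(0,1]$, $\xi\in(0,1)$, $\eta\in(0,1/2]$, $\gamma>0$, and $\epsilon\ge0$.
\For{$k=0,1,2,\dots$}
\State Stop if $\max\{\norm{\beta_k},\norm{\phi_k}\}\le\epsilon$.
\If{$\norm{\beta_k}\le\gamma\norm{\phi_k}$}\label{line:switch}\Comment{$k\in\Sphi$}
\State Pick $\I_k\subseteq\supp\phi_k$ with $\norm{[\phi_k]_{\I_k}}\ge\eta_\phi\norm{\phi_k}$.\label{line:select}
\State Let $g_k:=[\psi_k]_{\I_k}$ and pick a symmetric positive definite matrix $H_k$.
\State Find $\bar d_k$ with $g_k^T\bar d_k\le-\norm{g_k}^4/(g_k^TH_kg_k)$ and $g_k^T\bar d_k+\frac12\bar d_k^TH_k\bar d_k\le0$.\label{line:dir}
\State Extend $\bar d_k$ by zeros to $d_k\in\R^n$ and obtain $x_{k+1}$ from Algorithm~\ref{alg:ls}.
\Else\Comment{$k\in\Sbeta$}
\State Pick $\I_k\subseteq\supp\beta_k$ with $\norm{[\beta_k]_{\I_k}}\ge\eta_\beta\norm{\beta_k}$.
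\State Let $d_k$ equal $-\beta_k$ on $\I_k$ and zero elsewhere.
\State Find the largest $\alpha\in\{1,\xi,\xi^2,\dots\}$ with $F(x_k+\alpha d_k)\le F(x_k)-\eta\alpha\norm{d_k}^2$.
\State Let $x_{k+1}:=x_k+\alpha d_k$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The search in Algorithm~\ref{alg:ls} follows the path $y_k(\alpha):=\Proj(x_k+\alpha d_k;x_k)$, where $\Proj(y;x)$ replaces by zero each entry of $y$ with $[y]_i[x]_i\le0$. It uses the Armijo condition
\begin{equation}\label{armijo}
F(y_k(\alpha))\le F(x_k)+\eta\alpha g_k^T\bar d_k.
\end{equation}

\begin{algorithm}[ht]
\caption{The projected search of~\cite{CCR17}.}\label{alg:ls}
\begin{algorithmic}[1]
\State $j\gets0$.
\While{$\sgn y_k(\xi^j)\ne\sgn x_k$}
\State If $F(y_k(\xi^j))\le F(x_k)$, return $y_k(\xi^j)$. Otherwise, $j\gets j+1$.
\EndWhile
\If{$j>0$}
\State Let $\alpha_B:=\sup\{\alpha>0:\sgn(x_k+\alpha d_k)=\sgn x_k\}$.
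\State If $\alpha_B$ satisfies~\eqref{armijo}, return $y_k(\alpha_B)$.
\EndIf
\State Return $y_k(\alpha)$ for the largest $\alpha\in\{\xi^j,\xi^{j+1},\dots\}$ that satisfies~\eqref{armijo}.
\end{algorithmic}
\end{algorithm}

We write $\alpha_k\in(0,1]$ for the accepted step size. For $k\in\Sphi$, let $\Z_k:=\supp x_k\setminus\supp x_{k+1}$. As in~\cite{CCR17}, we put $k$ in $\Sadd$ if $\Z_k\ne\emptyset$ and in $\Ssd$ otherwise. The values $F(x_k)$ never increase. Each iteration in $\Sadd$ shrinks the support, so
\begin{equation}\label{blocks}
\text{any $n+1$ consecutive iterations include one in $\Sbeta\cup\Ssd$.}
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}

The following assumption is in force throughout this section.

\begin{assumption}\label{ass:main}
The function $f$ is convex, is bounded below on $\Lev:=\{x:F(x)\le F(x_0)\}$, and has a Lipschitz continuous gradient with constant $L\ge1$. The eigenvalues of every $H_k$ lie in a fixed interval $[\tmin,\tmax]\subset(0,\infty)$.
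\end{assumption}

Since $h$ is then bounded on $\Lev$, this set is compact. Hence $\X\neq\emptyset$ and
\[
R:=\sup_{x\in\Lev}\big(\norm{\zeta(x)}+\dist(x)\big)<\infty.
\]
The next assumption, quadratic growth, is used only where stated.

\begin{assumption}\label{ass:qg}
There is $\mu>0$ such that $\Delta(x)\ge\frac\mu2\dist(x)^2$ for all $x\in\Lev$.
\end{assumption}

Quadratic growth holds for LASSO and $\ell_1$-regularized logistic regression with any data matrix~\cite{DL18,TY09}. The bounds $\tmin I\preceq\nabla^2f\preceq\tmax I$ of~\cite{CCR17} imply both assumptions, with $L=\max\{1,\tmax\}$ and $\mu=\tmin$.\footnote{If the bounds are imposed only on $\Lev$, first alter $f$ outside a large ball containing $\Lev$ and all trial points: multiply it by a smooth cutoff that equals one near the ball, and add a large multiple of the squared distance to the ball. This keeps $f$ convex, makes $\nabla f$ globally Lipschitz, and does not affect the run.}

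We begin with the search directions. Let $\omega:=\sqrt{\tmin/(2\tmax)}<1$.

\begin{lemma}\label{lem:dir}
If $k\in\Sphi$, then $\norm{s_k}\le\alpha_k\norm{d_k}\le2\norm{g_k}/\tmin$ and
\[
-g_k^T\bar d_k\ge\max\big\{\norm{g_k}^2/\tmax,\ \tfrac12\tmin\norm{d_k}^2,\ \omega\norm{g_k}\norm{d_k}\big\}.
\]
\end{lemma}
\begin{proof}
The first two lower bounds follow from the two conditions in line~\ref{line:dir}, and the third is their geometric mean. The second gives $\norm{d_k}\le2\norm{g_k}/\tmin$. Finally, the projection can only shorten each entry of the step.
\end{proof}

The next lemma adapts the decrease estimates of~\cite[Section 3]{CCR17} to our assumption. Define
\[
\alpha_\phi:=\min\Big\{1,\frac{\xi^2\tmin}{2L}\Big\}\quad\text{and}\quad
\kappa_1:=\frac{\eta}{1+\gamma^2}\min\Big\{\frac{\xi\eta_\beta^2\gamma^2}{L},\frac{\alpha_\phi\eta_\phi^2}{\tmax}\Big\}<1.
\]

\begin{lemma}\label{lem:dec}
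If $k\in\Sbeta\cup\Ssd$, then $\Delta_k-\Delta_{k+1}\ge\kappa_1\norm{r_k}^2$. Moreover, $\kappa_1\norm{r_k}\le\norm{s_k}\le\norm{r_k}$ if $k\in\Sbeta$, and $\Delta_k-\Delta_{k+1}\ge\kappa_1\norm{g_k}^2$ if $k\in\Ssd$.
\end{lemma}
\begin{proof}
Let $k\in\Sbeta$. The vectors $x_k$ and $d_k$ have disjoint supports, and $\nabla f(x_k)^Td_k+h(d_k)=-\norm{d_k}^2$. Therefore
\[
F(x_k+\alpha d_k)\le F(x_k)-\alpha(1-L\alpha/2)\norm{d_k}^2\quad\text{for all }\alpha\ge0.
\]
Every $\alpha\le1/L$ is thus acceptable, so $\alpha_k\ge\xi/L$. Line~\ref{line:switch} gives $\norm{r_k}\ge\norm{d_k}\ge\eta_\beta\gamma(1+\gamma^2)^{-1/2}\norm{r_k}$, and the claims for $\Sbeta$ follow.

Let $k\in\Ssd$. Whenever $y_k(\alpha)=x_k+\alpha d_k$, Lemma~\ref{lem:dir} gives
\[
F(y_k(\alpha))-F(x_k)\le\alpha g_k^T\bar d_k+\tfrac12L\alpha^2\norm{d_k}^2\le\alpha(1-L\alpha/\tmin)\,g_k^T\bar d_k.
\]
Such an $\alpha$ satisfies~\eqref{armijo} if $\alpha\le\tmin/(2L)$. Either $\alpha_k=1$, or~\eqref{armijo} failed at some such $\alpha\le\alpha_k/\xi$, possibly $\alpha_B$. Hence $\alpha_k\ge\alpha_\phi$.\footnote{Read literally, the pseudocode in the arXiv version of~\cite{CCR17} skips one trial step after testing $\alpha_B$. The second factor $\xi$ in $\alpha_\phi$ covers that reading too.} The decrease is therefore at least $\eta\alpha_\phi\norm{g_k}^2/\tmax$. It remains to note that $\norm{g_k}\ge\eta_\phi\norm{\phi_k}\ge\eta_\phi(1+\gamma^2)^{-1/2}\norm{r_k}$.
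\end{proof}

We next compare the residual with the optimality gap. The last inequality below is a standard error bound~\cite{DL18}; we include a proof to fix its constant.

\begin{lemma}\label{lem:gap}
Every $x\in\Lev$ satisfies
\[
\norm{r(x)}^2\le2L\Delta(x),\qquad\Delta(x)\le\norm{\zeta(x)}\dist(x),\qquad\Delta(x)\le R\norm{r(x)}.
\]
Under Assumption~\ref{ass:qg}, with $\kappa_2:=\max\{2,(8+2L)/\mu\}$, it also satisfies
\[
\mu\Delta(x)\le2\norm{\zeta(x)}^2\qquad\text{and}\qquad\dist(x)\le\kappa_2\norm{r(x)}.
\]
\end{lemma}
\begin{proof}
Write $r=r(x)$, $\zeta=\zeta(x)$, $\rho=\dist(x)$, and $\hat x=x-r$. By~\eqref{prox}, $h(\hat x)-h(x)\le\nabla f(x)^Tr-\norm r^2$. Convexity of $h$ then gives $F(x-r/L)\le F(x)-\norm r^2/(2L)$, which proves the first inequality. The second holds because $\zeta\in\partial F(x)$, and with quadratic growth it implies the fourth.

Let $\bar x$ be the solution nearest to $x$. We have $f(x)\le f(\bar x)+\nabla f(x)^T(x-\bar x)$ and, by~\eqref{prox}, $h(\hat x)\le h(\bar x)+(r-\nabla f(x))^T(\hat x-\bar x)$. Adding these gives
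\begin{equation}\label{model}
f(x)-\nabla f(x)^Tr+h(\hat x)\le F(\bar x)+\rho\norm r.
\end{equation}
Since $\zeta-\nabla f(x)\in\partial h(x)$, we also have $h(x)\le h(\hat x)+(\zeta-\nabla f(x))^Tr$. Thus $\Delta(x)\le(\norm\zeta+\rho)\norm r$, which proves the third inequality.

For the fifth, we may suppose that $\rho>2\norm r$. Then~\eqref{model} yields $\Delta(\hat x)\le\rho\norm r+\frac L2\norm r^2\le(1+L/4)\rho\norm r$. If $\hat x\in\Lev$, then $\dist(\hat x)\ge\rho/2$ gives $\Delta(\hat x)\ge\mu\rho^2/8$. If not, then $\Delta(\hat x)\ge\Delta(x)\ge\mu\rho^2/2$. In both cases $\rho\le(8+2L)\norm r/\mu$.
\end{proof}

These estimates yield our first main result. Its proof uses a two-stage count familiar from gradient descent~\cite{Nes12}.

\begin{theorem}\label{thm:convex}
If $\epsilon>0$, then Algorithm~\ref{alg:main} terminates within
\[
2(n+1)\Big(1+\frac{R}{\kappa_1\epsilon}\Big)
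\]
iterations. For any $\epsilon\ge0$, each iterate with $k>n$ satisfies $\Delta_k\le R^2/(\kappa_1\lfloor k/(n+1)\rfloor)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:dec} and~\ref{lem:gap} and the stopping test, each $k\in\Sbeta\cup\Ssd$ satisfies
\begin{equation}\label{twostage}
\Delta_k-\Delta_{k+1}\ge\kappa_1\max\{\epsilon^2,\Delta_k^2/R^2\}.
\end{equation}
Such an iteration increases $1/\Delta_k$ by at least $\kappa_1/R^2$. With~\eqref{blocks}, this proves the second claim. It also shows that at most $1+R/(\kappa_1\epsilon)$ of these iterations have $\Delta_k>R\epsilon$. By~\eqref{twostage}, at most $R/(\kappa_1\epsilon)$ of them have $\Delta_k\le R\epsilon$. The first claim now follows from~\eqref{blocks}.
\end{proof}

A linear rate would follow in the same way if $\Delta(x)=O(\norm{r(x)}^2)$. This fails even for strongly convex $f$, since a tiny variable with a large reduced gradient contributes to $\Delta$ linearly. To isolate such variables, we split the gap in the manner of Bredies and Lorenz~\cite{BL08}. Fix $x_*\in\X$ and let
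\[
D(x):=f(x)-f(x_*)-\nabla f(x_*)^T(x-x_*),\qquad E(x):=h(x)+\nabla f(x_*)^Tx.
\]
Both functions are nonnegative and $\Delta=D+E$, because $f$ is convex and $-\nabla f(x_*)\in\partial h(x_*)$. In particular, both vanish on $\X$. Define the vector of \emph{margins} by
\[
[w(x)]_i:=[\nabla f(x_*)+\lambda\sgn x]_i\ \text{ if }[x]_i\ne0,\qquad[w(x)]_i:=0\ \text{ otherwise}.
\]
Then $E(x)=w(x)^Tx$ and $|[w(x)]_i|\le2\lambda$. Finally, let $\sigma_k:=\sqrt{2L\Delta_k}$, so that $\sigma_k$ is nonincreasing and $\norm{r_k}\le\sigma_k$. The next lemma shows that only variables with small margins are ever freed.

\begin{lemma}\label{lem:margin}
Each of $\norm{\nabla D(x_k)}$, $\norm{\psi_k-w_k}$, and $\norm{\zeta_k-w_k}$ is at most $\sigma_k$. If $k\in\Sphi$, then $w_{k+1}$ is obtained from $w_k$ by setting the entries in $\Z_k$ to zero. If $k\in\Sbeta$, then $w_{k+1}$ agrees with $w_k$ outside $\I_k$, and $|[w_{k+1}]_i|\le\sigma_k$ for $i\in\I_k$.
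\end{lemma}
\begin{proof}
Let $u:=\nabla D(x_k)=\nabla f(x_k)-\nabla f(x_*)$. From $0\le D(x_k-u/L)\le D_k-\norm u^2/(2L)$ we get
\begin{equation}\label{gradD}
\norm{\nabla D(x_k)}^2\le2LD_k\le\sigma_k^2.
\end{equation}
On $\supp x_k$, the vector $\psi_k-w_k$ agrees with $u$. Elsewhere $|[\beta_k]_i|\le|[u]_i|$, because $|[\nabla f(x_*)]_i|\le\lambda$. This proves the norm bounds.

Since $w(x)$ depends only on $\sgn x$, only the last claim remains. Let $k\in\Sbeta$ and $[d_k]_i>0$. Then $[\nabla f(x_k)]_i+\lambda<0$, so $0\le[w_{k+1}]_i=[\nabla f(x_k)]_i+\lambda-[u]_i\le\sigma_k$. The case $[d_k]_i<0$ is symmetric.
\end{proof}

The following lemma is the key to the iterations in $\Sadd$, for which the line search demands no decrease. When the reduced gradient is large, such a step must either remove variables with large margins or reduce $F$ in proportion to its length.

\begin{lemma}\label{lem:key}
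Let $k\in\Sphi$ and $\chi_k:=\omega\norm{g_k}-\norm{[w_k]_{\Z_k}}-2\sigma_k$. If $\chi_k\ge0$, then
\[
\min\{E_k-E_{k+1},\ \Delta_k-\Delta_{k+1}\}\ge\chi_k\norm{s_k}.
\]
\end{lemma}
\begin{proof}
Write $s_k=\alpha_kd_k+e$. The correction $e$ is supported in $\Z_k$ and satisfies $\norm e\le\alpha_k\norm{d_k}$. By Lemmas~\ref{lem:dir} and~\ref{lem:margin}, $-w_k^Td_k\ge(\omega\norm{g_k}-\sigma_k)\norm{d_k}$. Since $E_{k+1}=w_k^Tx_{k+1}$, we obtain
\[
E_k-E_{k+1}=-\alpha_kw_k^Td_k-w_k^Te\ge(\chi_k+\sigma_k)\alpha_k\norm{d_k}\ge(\chi_k+\sigma_k)\norm{s_k}.
\]
By convexity, $D_{k+1}-D_k\le\nabla D(x_{k+1})^Ts_k\le\sigma_k\norm{s_k}$. The result follows from $\Delta=D+E$.
\end{proof}

We can now strengthen the convergence theorem of~\cite{CCR17} for all choices that the algorithm permits.

\begin{theorem}\label{thm:linear}
Let Assumption~\ref{ass:qg} hold and let $\epsilon=0$. Then Algorithm~\ref{alg:main} either stops at a solution of~\eqref{prob}, or its iterates converge R-linearly to a solution. In the latter case, $\Delta_k$, $\beta_k$, and $\phi_k$ converge R-linearly to zero.
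\end{theorem}
\begin{proof}
If the algorithm stops, then $r_k=0$, so $\Delta_k=0$ by Lemma~\ref{lem:gap}. Suppose it does not stop. Then $\sigma_k\to0$ by Theorem~\ref{thm:convex}. Let $\underline w$ be the least positive number among the values $|[\nabla f(x_*)]_i\pm\lambda|$. By Lemma~\ref{lem:margin}, no nonzero margin is created once $\sigma_k<\underline w$. Hence $w_k$ is eventually equal to a fixed vector $w$. From now on, $k$ is so large that $w_k=w$ and $\sigma_k\le\omega\underline w/6$.

Call $k$ \emph{steep} if $k\in\Sphi$ and $\I_k$ meets $\supp w$. A steep iteration has $\norm{g_k}\ge\underline w-\sigma_k$ and $[w]_{\Z_k}=0$, so $\chi_k\ge\omega\underline w/2$. By Lemma~\ref{lem:dec}, only finitely many steep iterations lie in $\Ssd$, and we discard them by taking $k$ larger. Define
\[
\Phi(x):=\sqrt{D(x)}+ME(x),\qquad\text{where } M:=2\big(1+\sqrt{L/2}\big)/(\omega\underline w).
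\]
By~\eqref{gradD}, $D_{k+1}\le(\sqrt{D_k}+\sqrt{L/2}\,\norm{s_k})^2$. Lemma~\ref{lem:key} therefore gives
\begin{equation}\label{steep}
\Phi_k-\Phi_{k+1}\ge\norm{s_k}\quad\text{if $k$ is steep}.
\end{equation}

Any other iteration leaves the variables in $\supp w$ unchanged. Then $E_{k+1}=E_k$ and $D_k-D_{k+1}=\Delta_k-\Delta_{k+1}\ge0$, so again $\Phi_{k+1}\le\Phi_k$. Every point of $\X$ minimizes $D$, so $D(x)\le\frac L2\dist(x)^2$. Also, $E$ is Lipschitz continuous and vanishes on $\X$. By Lemma~\ref{lem:gap}, there is thus a constant $C$ with $\Phi_k\le C\norm{r_k}$. For $k\in\Sbeta\cup\Ssd$, Lemma~\ref{lem:dec} now yields
\[
\Phi_k-\Phi_{k+1}\ge\frac{D_k-D_{k+1}}{2\sqrt{D_k}}\ge\frac{\kappa_1\norm{r_k}^2}{2\Phi_k}\ge\frac{\kappa_1}{2C^2}\,\Phi_k.
\]
By~\eqref{blocks}, $\Phi_k\to0$ R-linearly. The same then holds for $\Delta_k\le\Phi_k^2+\Phi_k/M$, for $\sigma_k$, and for $r_k$.

It remains to bound the steps. If $k$ is steep, then $\norm{s_k}\le\Phi_k$ by~\eqref{steep}. If $k\in\Sbeta$, then $\norm{s_k}\le\sigma_k$. In the remaining case $[w]_{\I_k}=0$, so $\norm{g_k}\le\sigma_k$ and $\norm{s_k}\le2\sigma_k/\tmin$. Thus $s_k\to0$ R-linearly, and $x_k$ converges R-linearly to a point at which $\Delta$ vanishes.
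\end{proof}

The rate in this proof depends on the margins. Our last result in this section is free of them and holds from the first iteration. It requires that, for some $\eta_\psi\in(0,1]$,
\begin{equation}\label{capture}
\norm{g_k}\ge\eta_\psi\norm{\psi_k}\quad\text{for all }k\in\Sphi.
\end{equation}
This is automatic, with $\eta_\psi=1$, when $\eta_\phi=1$, because then $\I_k=\supp\phi_k=\supp\psi_k$. Define
\[
\nu:=\frac{\omega\eta_\psi}{16}\qquad\text{and}\qquad\tau:=\kappa_1\min\Big\{\frac{\mu\eta_\psi^2}{4(1+\gamma^2)},\ \frac{\nu^2}{32\kappa_2^2L}\Big\}.
\]
The number $\tau$ depends only on $L$, $\mu$, $\tmin$, $\tmax$, $\eta_\psi$, and the parameters $\eta_\phi,\eta_\beta,\xi,\eta,\gamma$. It satisfies $\tau\le\min\{1/2,\nu^2,\kappa_1\nu/\kappa_2\}$.

\begin{theorem}\label{thm:uniform}
Let Assumption~\ref{ass:qg} and~\eqref{capture} hold, and let $\bar\sigma:=\max\{2\lambda,\sigma_0\}$. Then every iterate satisfies
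\[
\norm{r_k}\le\sqrt{2L\Delta_k}\le\bar\sigma\,(1-\tau)^{\frac14\lfloor k/(n+1)^2\rfloor}.
\]
In particular, if $0<\epsilon<\bar\sigma$, then Algorithm~\ref{alg:main} terminates within $(n+1)^2\lceil4\tau^{-1}\log(\bar\sigma/\epsilon)\rceil$ iterations.
\end{theorem}
\begin{proof}
Define $\Lambda_k\ge0$ by
\[
\Lambda_k^2:=\sum_{i=1}^n\max\{[w_k]_i^2,\sigma_k^2\}.
\]
By Lemma~\ref{lem:margin}, each term of this sum is nonincreasing in $k$. The same lemma gives
\begin{equation}\label{Lambda}
\norm{\zeta_k}\le2\Lambda_k,\qquad\norm{w_k}^2\ge\Lambda_k^2-n\sigma_k^2,\qquad\norm{[w_k]_{\Z_k}}^2\le\Lambda_k^2-\Lambda_{k+1}^2+n\sigma_k^2,
\end{equation}
the last for $k\in\Sphi$. We claim that, whenever the iterate with index $b=a+(n+1)^2$ exists,
\begin{equation}\label{contract}
\Delta_b\Lambda_b^2\le(1-\tau)\Delta_a\Lambda_a^2.
\end{equation}
The theorem follows from this claim, since $\Lambda_k^2\ge n\sigma_k^2$ and $\Lambda_0^2\le n\bar\sigma^2$.

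Suppose that~\eqref{contract} fails. By monotonicity,
\begin{equation}\label{stall}
\Delta_a-\Delta_b<\tau\Delta_a\qquad\text{and}\qquad\Lambda_a^2-\Lambda_b^2<\tau\Lambda_a^2.
\end{equation}
Let $\mathcal K:=\{a,\dots,b-1\}$, and note that $\Delta_k\ge\Delta_a/2$ on $\mathcal K$. For $k\in\Sphi$, line~\ref{line:switch} gives $\norm{\zeta_k}^2\le(1+\gamma^2)\norm{\psi_k}^2$. By~\eqref{capture} and Lemmas~\ref{lem:dec} and~\ref{lem:gap}, an iteration in $\mathcal K\cap\Ssd$ would thus reduce $F$ by at least
\[
\frac{\kappa_1\eta_\psi^2\mu\Delta_k}{2(1+\gamma^2)}\ge\tau\Delta_a,
\]
contrary to~\eqref{stall}. It follows from~\eqref{blocks} that $|\mathcal K\cap\Sbeta|\ge n+1$. Moreover, Lemma~\ref{lem:gap} and~\eqref{Lambda} give $\Delta_k\le2\kappa_2\Lambda_k\norm{r_k}$, so
\begin{equation}\label{rlow}
\norm{r_k}\ge\frac{\Delta_a}{4\kappa_2\Lambda_a}\quad\text{for all }k\in\mathcal K.
\end{equation}
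We distinguish two cases.

\smallskip\noindent\textbf{Case 1:} $\sqrt n\,\sigma_a\ge\nu\Lambda_a$. Then $\Lambda_a^2\le2Ln\Delta_a/\nu^2$. By Lemma~\ref{lem:dec} and~\eqref{rlow}, each iteration in $\mathcal K\cap\Sbeta$ reduces $F$ by at least $\kappa_1\nu^2\Delta_a/(32\kappa_2^2Ln)\ge\tau\Delta_a/n$. There are more than $n$ of them, which contradicts~\eqref{stall}.

\smallskip\noindent\textbf{Case 2:} $\sqrt n\,\sigma_a<\nu\Lambda_a$. Let $k\in\mathcal K\cap\Sphi$. From~\eqref{Lambda}, \eqref{stall}, and $\tau\le\nu^2$, we get
\[
\norm{\psi_k}\ge\norm{w_k}-\sigma_k\ge\big(\sqrt{1-2\nu^2}-\nu\big)\Lambda_a\ge\tfrac12\Lambda_a
\quad\text{and}\quad\norm{[w_k]_{\Z_k}}\le2\nu\Lambda_a.
\]
With~\eqref{capture}, this gives $\chi_k\ge(8\nu-2\nu-2\nu)\Lambda_a=4\nu\Lambda_a$. Using Lemma~\ref{lem:key} and~\eqref{stall}, and then Lemma~\ref{lem:dec} and~\eqref{rlow}, we find
\begin{equation}\label{short}
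\sum_{k\in\mathcal K\cap\Sphi}\norm{s_k}<\frac{\tau\Delta_a}{4\nu\Lambda_a}\le\frac{\kappa_1\Delta_a}{4\kappa_2\Lambda_a}\le\norm{s_l}\quad\text{for every }l\in\mathcal K\cap\Sbeta.
\end{equation}
Fix such an $l$, and suppose that each variable in $\I_l$ vanishes at one of $x_{l+2},\dots,x_b$. A nonzero variable is changed only by iterations in $\Sphi$. Hence $|[s_l]_i|\le\sum_{k\in\mathcal K\cap\Sphi}|[s_k]_i|$ for all $i$, and the triangle inequality contradicts~\eqref{short}. Each $l\in\mathcal K\cap\Sbeta$ therefore frees a variable that stays nonzero through $x_b$. These variables are distinct, so $|\mathcal K\cap\Sbeta|\le n$. This contradiction proves~\eqref{contract}.
\end{proof}

\section{A Worst-Case Example}\label{sec:lower}

In this section, we show that the uniform logarithmic bound is lost for every $\eta_\phi<1$. Selecting indices by $\phi$ is a block form of the Gauss--Southwell-$r$ rule~\cite{TY09}, which is known to make poor progress in individual steps~\cite{NSLFK15}. In our example, poor progress persists for a number of steps that is exponential in $n$.

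\begin{theorem}\label{thm:lower}
Fix $p\in(0,1)$ and any admissible $\eta_\phi,\eta_\beta,\xi,\eta,\gamma$ with $\eta_\phi<1$. There are constants $0<\tmin\le\tmax$ such that, for all sufficiently small $\epsilon>0$, there are an instance of~\eqref{prob} and a point $x_0$ with the following properties.
\begin{itemize}
\item[(i)] We have $\lambda=1$, $n\le1+6\log_2(1/\epsilon)$, and $\Delta(x_0)\le1$. The function $f$ is infinitely differentiable and satisfies $\tmin I\preceq\nabla^2f\preceq\tmax I$ on $\R^n$.
\item[(ii)] For an admissible choice of the sets $\I_k$, Algorithm~\ref{alg:main} with $H_k=[\nabla^2f(x_k)]_{\I_k,\I_k}$ and $\bar d_k=-H_k^{-1}g_k$ performs at least $\epsilon^{-p}$ iterations.
\end{itemize}
\end{theorem}

For these instances $R=O(\sqrt n)$, so the bound of Theorem~\ref{thm:convex} is $\epsilon^{-1}$ up to logarithmic factors.

The idea is to store a gap of order $\epsilon$ in one variable of size about $\epsilon$ and margin $1$. A small part of that gap is passed around a ring of other variables. As the margins along the ring fall, the steps grow, until one is long enough to undo the last iteration in $\Sbeta$.

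\begin{proof}
We construct the run for a quadratic function and suitable matrices $H_k$, and then turn these matrices into Hessians. Let
\[
\vartheta:=\max\{2^{p-1},\sqrt\xi\}\in(\tfrac12,1)\qquad\text{and}\qquad b:=\tfrac12(\vartheta/\xi-1)>0.
\]
Let $m$ be the largest integer with $2^m\epsilon\le\delta$, where $\delta\in(0,1]$ is a small constant fixed in Step 3, and let $J:=3m$. Constants in $O(\cdot)$ depend only on $p,\eta_\phi,\xi,\gamma$.

\smallskip\noindent\textbf{Step 1: The quadratic function.} For $0\le j\le J$, define
\[
(c_j,a_j):=\begin{cases}
\big(2^{j-m},\ \epsilon(\vartheta/2)^j\big)&\text{if }0\le j\le m,\\
\big(1,\ \epsilon2^{-m}\vartheta^{3m-2j}\big)&\text{if }m\le j\le2m,\\
\big(2^{2m-j},\ \epsilon(2\vartheta)^{j-3m}\big)&\text{if }2m\le j\le3m.
\end{cases}
\]
The formulas agree where they overlap, and $(c_J,a_J)=(c_0,a_0)=(2^{-m},\epsilon)$. We have $\epsilon\le\delta c_j$ for all $j$. The $a_j$ form three geometric progressions with fixed ratios different from one and terms at most $\epsilon$, so $\sum_ja_j=O(\epsilon)$.

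For $j\ge1$, let $q_j:=c_ja_j-\vartheta c_{j-1}a_{j-1}$. Then $q_j=(1-\vartheta^3)a_j$ if $m<j\le2m$, and $q_j=0$ otherwise. Hence
\begin{equation}\label{draw}
\sum_{j=1}^Jq_j\le\frac{1-\vartheta^3}{1-\vartheta^2}\,a_{2m}\le\tfrac32\,\epsilon\,2^{-pm}.
\end{equation}
Let $\bar v_j:=a_j$ for $1\le j<J$ and $\bar v_J:=W\epsilon$, where the constant $W$ is fixed in Step 2.

The variables are $x=(u_0,\dots,u_{J-1},v_1,\dots,v_J,z)$, so $n=6m+1$. We write $u_J$ for $u_0$. Define
\[
\ell(x):=z+\sum_{j=0}^{J-1}c_ju_j,\qquad Q(x):=\tfrac12z^2+\tfrac12\sum_{j=0}^{J-1}u_j^2+\tfrac14\sum_{j=1}^J(v_j-2\bar v_j)^2,
\]
and $f_0(x):=\ell(x)+Q(x)-\sum_i[x]_i$. With $f=f_0$ and $\lambda=1$, we have $F=\ell+Q$ on the nonnegative orthant. The solution is $(u,v,z)=(0,2\bar v,0)$.

\smallskip\noindent\textbf{Step 2: The cycle.} Let $x_0$ be given by
\[
u_0=(1+b)a_0,\qquad u_j=ba_j\ \ (0<j<J),\qquad v=\bar v,\qquad z=2\epsilon.
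\]
Let $t_j\in\R^n$ have the entries $-a_{j-1}$, $a_j$, $-\bar v_j$, and $-q_j$ in the positions of $u_{j-1}$, $u_j$, $v_j$, and $z$, and zeros elsewhere. A \emph{cycle} consists of the steps $t_1,\dots,t_J$, which set $v_1,\dots,v_J$ to zero in turn, followed by a step that resets $v$ to $\bar v$. Just before step $t_j$, we have $u_{j-1}=(1+b)a_{j-1}$, and every other $u_i$ equals $ba_i$. A cycle restores all variables except $z$. By~\eqref{draw}, $z\in(\epsilon,2\epsilon]$ throughout the first $K:=\lfloor2^{pm-1}\rfloor$ cycles. We show that the algorithm can perform all of them.

At each point of these cycles, the entries of $\phi$ for $u_j$ and $z$ equal $u_j$ and $z$. Thus $\norm\phi>\epsilon$, and the algorithm does not stop. If $v_j=\bar v_j$, its entry in $\phi$ is $-\bar v_j/2$. If $v_j=0$, its entry in $\beta$ is $-\bar v_j$. Apart from the entry for $v_J$, the vector $\beta+\phi$ therefore has norm at most $C\epsilon$, with $C$ independent of $W$, $\delta$, and $\epsilon$. Fix $W$ so large that
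\[
\gamma W/2\ge C,\qquad W/2\ge\eta_\phi(W/2+C),\qquad W>\gamma C.
\]
This is possible because $\eta_\phi<1$. Note that $\Delta(x_0)=O(\epsilon)$.

While $v_J\ne0$, the first inequality gives $k\in\Sphi$. By the second, we may take $\I_k$ to be $\supp t_j$ together with the index of $v_J$. After step $t_J$, the third inequality gives $k\in\Sbeta$, and we take $\I_k=\supp\beta_k$. The unit step then reduces $F$ by $\frac34\norm{d_k}^2$, so it is accepted, and it resets $v$ to $\bar v$.

\smallskip\noindent\textbf{Step 3: The search returns $t_j$.} Let $x_k$ be the point just before step $t_j$, and let $A:=c_{j-1}a_{j-1}$. Every entry of $\nabla Q(x_k)$ is $O(\epsilon)$, hence $O(\delta c_{j-1})$. Also, $|\I_k|\le5$, and $\I_k$ contains the index of $z$ only if $c_{j-1}=1$. Therefore
\[
c_{j-1}\le\norm{g_k}=O(c_{j-1})\qquad\text{and}\qquad\norm{t_j}=O(a_{j-1})=O(\delta c_{j-1}).
\]
Since $\ell(t_j)=-(1-\vartheta)A$, we have
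\begin{equation}\label{down}
\psi_k^Tt_j=-(1-\vartheta+O(\delta))A\quad\text{and}\quad F(x_k+t_j)-F(x_k)=-(1-\vartheta+O(\delta))A.
\end{equation}
Now let $\alpha\ge1/\xi$ and $s:=\Proj(x_k+\alpha t_j;x_k)-x_k$. The variable $u_{j-1}$ falls by at most $(1+b)a_{j-1}$, and $z$ falls by at most $\alpha q_j$. Thus $\ell(s)\ge(\alpha\vartheta-1-b)A\ge\alpha\xi bA$. By convexity of $Q$,
\begin{equation}\label{up}
F(x_k+s)-F(x_k)\ge\ell(s)+\nabla Q(x_k)^Ts\ge\alpha(\xi b-O(\delta))A.
\end{equation}
Fix $\delta$ so small that both quantities in~\eqref{down} are at most $-\frac12(1-\vartheta)A$, the right side of~\eqref{up} is positive, and $\norm{t_j}\le\norm{g_k}$.

Let $d_k:=\xi^{-i}t_j$, where the integer $i\ge0$ is chosen so that $\xi\norm{g_k}<\norm{d_k}\le\norm{g_k}$. The trial points $y_k(1),\dots,y_k(\xi^i)$ all have $v_j=0$, so they are tested in the while loop of Algorithm~\ref{alg:ls}. The first $i$ are rejected by~\eqref{up}. The last is $x_k+t_j$, and it is accepted by~\eqref{down}.

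With $\bar d_k:=[d_k]_{\I_k}$, define $H_k$ by the BFGS formula
\[
H_k:=I-\frac{\bar d_k\bar d_k^T}{\norm{\bar d_k}^2}+\frac{g_kg_k^T}{|g_k^T\bar d_k|}.
\]
This matrix is positive definite and $H_k\bar d_k=-g_k$. Thus $\bar d_k$ is the Newton step, which satisfies line~\ref{line:dir} by the Cauchy--Schwarz inequality. The estimates above give $|g_k^T\bar d_k|\ge c\norm{g_k}\norm{\bar d_k}$ for a constant $c\in(0,1]$. Hence $\norm{H_k}\le\Theta:=1+1/(c\xi)$ and $\det H_k=|g_k^T\bar d_k|/\norm{\bar d_k}^2\ge c$. At most two eigenvalues of $H_k$ differ from one, so all of them lie in $[\theta,\Theta]$, where $\theta:=c/\Theta\le1/2$.

\smallskip\noindent\textbf{Step 4: Making $H_k$ a Hessian.} We prescribe second derivatives at the iterates, in the spirit of the examples in~\cite{CGT10}. For each $k\in\Sphi$ in the $K$ cycles, extend $H_k$ by an identity block to an $n\times n$ matrix $B_k$. Both $B_k$ and $\nabla^2f_0$ have their eigenvalues in $[\theta,\Theta]$. Take a smooth function $\varrho:\R\to[0,1]$ that equals one on $(-\infty,-2]$ and zero on $[-1,\infty)$. For $N\ge1$, let
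\[
\pi_k(y):=\tfrac12\varrho\big(N^{-1}\log\norm y\big)\,y^T(B_k-\nabla^2f_0)y,\qquad f(x):=f_0(x)+\sum_k\pi_k(x-x_k),
\]
with $\pi_k(0):=0$. Each $\pi_k$ is smooth and vanishes for $\norm y\ge e^{-N}$. The first and second derivatives of the cutoff factor have norms $O(N^{-1}\norm y^{-1})$ and $O(N^{-1}\norm y^{-2})$. Therefore $\nabla^2f_0+\nabla^2\pi_k$ is everywhere within $O(1/N)$ of a convex combination of $\nabla^2f_0$ and $B_k$.

The iterates are distinct, since $F$ strictly decreases. The iterates, the trial points, and the solution form a finite set. For large $N$, the balls of radius $e^{-N}$ about the points of this set are disjoint, and $\frac\theta2I\preceq\nabla^2f\preceq2\Theta I$. At these points $f$ and $\nabla f$ agree with $f_0$ and $\nabla f_0$, and $\nabla^2f(x_k)=B_k$ for $k\in\Sphi$. Hence the same run occurs for $f$ with exact Newton steps. Since $2^m>\delta/(2\epsilon)$, its length $K(3m+1)$ exceeds $\epsilon^{-p}$ for all small $\epsilon$.
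\end{proof}

\section{A Dimension-Free Variant}\label{sec:variant}

The analysis exposes two weaknesses: $\phi$ can hide large reduced gradients, and the search may remove only unimportant variables. We correct both as follows.
\begin{itemize}
\item[(i)] Replace $\phi_k$ by $\psi_k$ in lines~\ref{line:switch} and~\ref{line:select}. The test in line~\ref{line:switch} then becomes the analogue of the proportioning test of Dost\'al~\cite{Dos97}.
\item[(ii)] Replace Algorithm~\ref{alg:ls} by the following search. With $\Z_k(\alpha):=\{i\in\I_k:[y_k(\alpha)]_i=0\}$, let
\[
\bar\alpha_k:=\min\Big(\{1\}\cup\big\{\alpha>0:\norm{[\psi_k]_{\Z_k(\alpha)}}\norm{d_k}\ge\tfrac12|g_k^T\bar d_k|\big\}\Big).
\]
Return $y_k(\alpha)$ for the largest $\alpha\in\{\bar\alpha_k,\xi\bar\alpha_k,\dots\}$ with $F(y_k(\alpha))\le F(x_k)+\frac12\eta\alpha g_k^T\bar d_k$.
\end{itemize}
The number $\bar\alpha_k$ is found by sorting the breakpoints of the path, without evaluating $f$. The next lemma shows that every iteration of this variant makes progress.

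\begin{lemma}\label{lem:lyap}
Under Assumption~\ref{ass:main}, the variant is well defined. There are constants $M\ge1$ and $\kappa_3>0$, depending only on $L,\tmin,\tmax,\eta_\phi,\eta_\beta,\xi,\eta,\gamma$, such that $V_k:=\norm{\psi_k}^2+M\Delta_k$ satisfies
\[
V_k-V_{k+1}\ge\kappa_3\norm{\zeta_k}^2\quad\text{in every iteration}.
\]
\end{lemma}
\begin{proof}
Let $k\in\Sbeta$. The proof of Lemma~\ref{lem:dec}, with $\zeta_k$ in place of $r_k$, gives $\Delta_k-\Delta_{k+1}\ge\kappa_1\norm{\zeta_k}^2$ and $\norm{s_k}\le\norm{\zeta_k}$. On $\supp x_{k+1}$, the vector $\psi_{k+1}-\zeta_k$ agrees with $\nabla f(x_{k+1})-\nabla f(x_k)$. Hence $\norm{\psi_{k+1}}\le(1+L)\norm{\zeta_k}$. It follows that $V_k-V_{k+1}\ge\norm{\zeta_k}^2$ provided $M\kappa_1\ge1+(1+L)^2$.

Let $k\in\Sphi$. Then $\norm{\zeta_k}\le C\norm{g_k}$ with $C:=\sqrt{1+\gamma^2}/\eta_\phi$. For $0<\alpha\le\bar\alpha_k$, the correction $e:=y_k(\alpha)-x_k-\alpha d_k$ has norm at most $\alpha\norm{d_k}$. It is supported on variables that reach zero strictly before $\alpha$, hence in $\Z_k(\alpha')$ for some $\alpha'<\bar\alpha_k$. Thus $\psi_k^Te\le\frac12\alpha|g_k^T\bar d_k|$, and Lemma~\ref{lem:dir} gives
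\[
F(y_k(\alpha))-F(x_k)\le\alpha\big(\tfrac12-L\alpha/\tmin\big)g_k^T\bar d_k.
\]
The search therefore accepts any trial step with $\alpha\le\tmin/(4L)$. By Lemma~\ref{lem:dir}, the accepted step satisfies
\begin{equation}\label{vardec}
\Delta_k-\Delta_{k+1}\ge\tfrac12\eta\max\big\{\omega\norm{g_k}\norm{s_k},\ \alpha_k\norm{g_k}^2/\tmax\big\}.
\end{equation}
Next, $\norm{\psi_{k+1}}\le(\norm{\psi_k}^2-\norm{[\psi_k]_{\Z_k}}^2)^{1/2}+L\norm{s_k}$. Squaring and using $\norm{s_k}\le2\norm{g_k}/\tmin$, we get
\[
\norm{\psi_{k+1}}^2\le\norm{\psi_k}^2-\norm{[\psi_k]_{\Z_k}}^2+2L(C+L/\tmin)\norm{g_k}\norm{s_k}.
\]
If also $M\eta\omega\ge8L(C+L/\tmin)$, then~\eqref{vardec} yields
\[
V_k-V_{k+1}\ge\norm{[\psi_k]_{\Z_k}}^2+\tfrac14M\eta\alpha_k\norm{g_k}^2/\tmax.
\]
If $\alpha_k=\bar\alpha_k<1$, the first term is at least $\omega^2\norm{g_k}^2/4$. Otherwise $\alpha_k\ge\min\{1,\xi\tmin/(4L)\}$. In both cases the right side is at least a constant multiple of $\norm{g_k}^2\ge\norm{\zeta_k}^2/C^2$.
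\end{proof}

Our final result follows from this lemma.

\begin{theorem}\label{thm:variant}
Let Assumption~\ref{ass:main} hold, let $\epsilon>0$, and let $R':=\sqrt{V_0}+M\max_{x\in\Lev}\dist(x)$. The variant terminates within $1+2R'/(\kappa_3\epsilon)$ iterations. If Assumption~\ref{ass:qg} also holds, then it terminates within
\[
1+\frac{1+2M/\mu}{\kappa_3}\,\log\max\Big\{1,\frac{V_0}{\kappa_3\epsilon^2}\Big\}
\]
iterations. Both bounds hold for every $\eta_\phi\in(0,1]$.
\end{theorem}
\begin{proof}
If iteration $k$ is performed, then $\norm{\zeta_k}\ge\norm{r_k}>\epsilon$. By Lemma~\ref{lem:gap} and $\norm{\psi_k}\le\sqrt{V_0}$, we have $V_k\le R'\norm{\zeta_k}$. Thus~\eqref{twostage} holds in every iteration with $(V_k,\kappa_3,R')$ in place of $(\Delta_k,\kappa_1,R)$. The count in the proof of Theorem~\ref{thm:convex} gives the first bound.

Under quadratic growth, Lemma~\ref{lem:gap} gives $V_k\le(1+2M/\mu)\norm{\zeta_k}^2$. Hence $V_k\le V_0\exp(-k\kappa_3/(1+2M/\mu))$ by Lemma~\ref{lem:lyap}. That lemma also shows that iteration $k$ is performed only if $V_k>\kappa_3\epsilon^2$, which proves the second bound.
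\end{proof}

\section{Conclusions}

We have shown that FaRSA needs $O(1/\epsilon)$ iterations on convex problems and converges R-linearly under quadratic growth. Its worst case over strongly convex problems changes abruptly with the subspace parameter. For $\eta_\phi=1$, the count is logarithmic in $1/\epsilon$ and polynomial in $n$. For every $\eta_\phi<1$, no bound of the form $\mathrm{poly}(n)\,\epsilon^{-p}$ with $p<1$ holds for all condition numbers. Two inexpensive changes give a dimension-free linear rate for all $\eta_\phi$. We do not know whether the factor $n^2$ in Theorem~\ref{thm:uniform} is necessary, and we have not optimized the dependence of the constants on the conditioning.

\end{document}
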